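\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\grow}{\ell_{\mathrm{grow}}}
\newcommand{\halt}{\ell_{\mathrm{stop}}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A noncomputable limit for a polynomial equilibrium problem]{A noncomputable limit of a subgradient-type method for a polynomial equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

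\begin{abstract}
Fej\'er monotone algorithms need not have computable rates of convergence, but on semialgebraic data they usually have polynomial ones. We show that this fails for the subgradient-type method of Iiduka and Yamada. We construct a polynomial map $F$ with rational coefficients for which the method, applied to $F(x)=0$ with a rational starting point and a constant step size, satisfies all hypotheses of its convergence theorem and converges to a point with a Chaitin halting probability as a coordinate. Every rate of convergence, and every modulus of regularity in the sense of Pischke and Kohlenbach, computes the halting problem. The cause is the rule by which the method enlarges its search balls. With variable step sizes, this rule allows arbitrarily slow convergence for a single semialgebraic problem in the plane. In contrast, for semialgebraic data and polynomially decaying tolerances, polynomial rates hold on the line, for pseudomonotone problems, at isolated solutions, and whenever the radii are rounded up to integers.
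\end{abstract}

\maketitle

\section{Introduction}

The quantitative theory of Fej\'er monotone sequences in \cite{KLN,KLAN} supplies two kinds of information. Compactness leads to rates of metastability, that is, to bounds on $n$ in
\[
\forall k\in\N\,\forall g\in\N^\N\,\exists n\in\N\,\forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}<\frac1{k+1}\right).
\]
A modulus of regularity leads to rates of convergence. Some such extra input is necessary. In the tradition of Specker's computable monotone sequence with a noncomputable limit \cite{Spe}, Neumann \cite{Neu} showed that the iterates of a computable firmly nonexpansive self-map of $[0,1]$ need not have a computable rate.

In examples of this type, the halting problem is built into a map with infinitely many pieces. Data with a finite algebraic description behave much better. Borwein, Li and Tam \cite{BLT} used the {\L}ojasiewicz inequality to obtain rates $O(n^{-p})$ for quasi-cyclic iterations of semialgebraic averaged operators. Liu and Louren\c{c}o \cite{LL} extended this line of work beyond H\"older regularity.

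Pischke and Kohlenbach \cite{PK} applied \cite{KLN,KLAN} to an algorithm of Iiduka and Yamada \cite{IY} for the following problem. Let $T:\R^N\to\R^N$ be firmly nonexpansive with $\Fix(T)\neq\emptyset$. Let $f:\R^N\times\R^N\to\R$ be an \emph{equilibrium function}: it vanishes on the diagonal, is continuous in its first argument and is convex in its second.

\begin{problem}[Equilibrium problem]\label{prob}
Find $u\in\Fix(T)$ such that $f(u,y)\geq0$ for all $y\in\Fix(T)$.
\end{problem}

They obtain a rate of metastability and, given a modulus of regularity, a rate of convergence. They also point to tame settings, such as the semialgebraic one, as the usual source of regularity. Their modulus, however, refers to auxiliary points chosen by the algorithm, so it belongs to a run and not just to the data. This suggests a question which does not seem to have been considered:
\begin{center}
\emph{If $f$ and $T$ are semialgebraic, does the method have a computable rate of convergence?}
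\end{center}

We show that it need not, even for $T=\mathrm{Id}$ and $f(y,x)=\langle F(y),x-y\rangle$ with a polynomial map $F$ over $\Q$. With a rational starting point, step size $1$ and exactly solved subproblems, a coordinate of the limit can be a halting probability (Theorem \ref{thm:main}). We also locate the cause: a polynomial rate fails precisely when it fails for the radii of the balls in which the method searches for its auxiliary points (Theorem \ref{thm:pos}).

\subsection{Analytical and computational preliminaries}
Norms are Euclidean, and $a^+:=\max\{a,0\}$ is applied to vectors coordinatewise. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by real polynomial inequalities, and a map is semialgebraic if its graph is. A sequence \emph{decays polynomially} if it is $O(n^{-p})$ for some $p>0$. A \emph{rate of convergence} for $a_n\to a$ is a function $\Phi:\N\to\N$ with $\norm{a_n-a}<1/(k+1)$ for all $n\geq\Phi(k)$.

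\begin{lemma}[{\L}ojasiewicz inequality, {\cite[Corollary 2.6.7]{BCR}}]\label{lem:loj}
Let $\varphi_1,\varphi_2\geq0$ be continuous semialgebraic functions on a compact semialgebraic set, with $\varphi_1^{-1}(0)\subseteq\varphi_2^{-1}(0)$. Then $\varphi_2\leq c\,\varphi_1^{\,p}$ for some $c,p>0$.
\end{lemma}

A \emph{halting probability} is a number $\omega_U:=\sum_{\pi\in\operatorname{dom}U}2^{-|\pi|}$, where $U$ is a universal prefix-free machine \cite{Cha}. It lies in $(0,1)$ and is Martin-L\"of random, hence not computable. The set $\operatorname{dom}U$ computes the halting problem. See \cite{DH} for these facts.

\begin{theorem}[Calude, Hertling, Khoussainov and Wang, \cite{CHKW}]\label{thm:chkw}
Let $(a_n)$ and $(b_n)$ be computable increasing sequences of rationals with limits $\omega_U$ and $\bar b\in(0,1)$. If $\omega_U-a_n\leq c\,(\bar b-b_n)$ for some $c$ and all $n$, then $\bar b$ is a halting probability.
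\end{theorem}

\subsection{The method and its known analysis}

\begin{algorithm}[Iiduka and Yamada, \cite{IY}]\label{alg}
The inputs are $x_0\in\R^N$, step sizes $\lambda_n>0$ and tolerances $\varepsilon_n\geq0$. At step $n$:
\begin{itemize}
\item Put $\rho_n:=\max_{m\leq n}\norm{x_m}$.
\item Select $y_n$ with $\norm{y_n}\leq\rho_n+1$, $f(y_n,x_n)\geq0$ and $f(y_n,x_n)+\varepsilon_n\geq\max_{\norm y\leq\rho_n+1}f(y,x_n)$.
\item Select $\xi_n\in\partial f(y_n,\cdot)(x_n)$ and put $x_{n+1}:=T\bigl(x_n-\lambda_nf(y_n,x_n)\xi_n\bigr)$.
\end{itemize}
\end{algorithm}

We call a run \emph{exact} if all $\varepsilon_n$ are $0$. We call it \emph{admissible} if $\varepsilon_n\to0$, if there are $M,a,b>0$ with $\norm{\xi_n}\leq M$ and $\lambda_n\in[a,b]\subseteq(0,2/M^2)$ for all $n$, and if
\[
\Omega:=\{u\in\Fix(T)\mid f(y_n,u)\leq0\text{ for all }n\in\N\}\neq\emptyset.
\]

\begin{theorem}[{\cite{IY}; for the estimates see \cite[Section 2]{PK}}]\label{thm:iy}
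Consider an admissible run and $u\in\Omega$. Then $\Delta_n:=\norm{x_n-u}^2-\norm{x_{n+1}-u}^2\geq0$ and
\[
f(y_n,x_n)=O(\Delta_n^{1/2}),\qquad\norm{x_{n+1}-Tx_{n+1}}=O(\Delta_n^{1/4}).
\]
Moreover, $(x_n)$ converges to a solution $\bar x$ of Problem \ref{prob}.
\end{theorem}

Let $\Omega'_k$ be the set of all $x$ for which $\norm{x-Tx}$ and $f(y_0,x),\dots,f(y_k,x)$ are at most $1/(k+1)$. By a \emph{modulus of regularity} of an admissible run we mean, as in \cite[Section 3.2]{PK}, a function $\psi:(0,\infty)\to\N$ such that
\[
x\in\Omega'_{\psi(\varepsilon)}\ \Rightarrow\ \dist(x,\Omega)<\varepsilon
\]
holds on some closed ball which contains $x_0$ and has its center in $\Omega$. For exact runs, the final theorem of \cite{PK} computes a rate for $x_n\to\bar x$ from the values $\psi(1/(2k+2))$ and finitely many constants.

\subsection{The scope of the results}
Earlier noncomputability results for rates and moduli concern general computable data. This applies to \cite{Neu}, to its adaptation to Algorithm \ref{alg} reported in \cite{PK}, to \cite[Remark 4.11]{KLAN}, and to the results of \cite{BPP} on block Gauss--Seidel methods. Here the data are finitely many rational coefficients, and the universal computation is performed by the iteration itself.

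That simple dynamical systems can simulate machines is well known. See \cite{SS} for neural networks, \cite{BBKPT} for piecewise affine maps and \cite{AFP} for learning in games. Our Lemma \ref{lem:net} is a variant of the construction in \cite{SS}. The difficulty here is that the iteration converges. The simulation therefore takes place at scales tending to zero, and an arbitrarily late event in it must still move the iterates by an amount that does not depend on the time of the event. The growing balls provide this amplification.

Section \ref{sec:plane} exhibits the amplification in the plane, and Section \ref{sec:main} puts it under the control of a machine. The positive results of Section \ref{sec:pos} use the familiar combination of an error bound with Fej\'er monotonicity, as in \cite{BLT,KLAN}. They show which features of the examples are unavoidable.

\section{A first obstruction}\label{sec:plane}

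Put $\vartheta(\rho):=\sqrt{\rho^2-1/4}$ for $\rho\geq1/2$ and $\vartheta(\rho):=0$ otherwise. We write the first two coordinates of a point as $(\frac12+r,w)$. At step $n$ of a run we abbreviate
\[
\theta:=\vartheta(\rho_n),\qquad v:=\theta-w,
\]
and primes denote values after the step. In the plane, the circle of radius $\rho_n$ meets the line $r=0$ at $w=\theta$. For small $\theta$ it does so at a small angle. A small outward move of the iterate then causes a much larger increase of $\theta$.

\begin{theorem}[Arbitrarily slow convergence in the plane]\label{thm:plane}
There are a semialgebraic equilibrium function $f$, an affine firmly nonexpansive map $T$ on $\R^2$ and $x_0\in\Q^2$ with the following property. For every sequence $\gamma_n\to0$ there are step sizes $\lambda_n\in\{\frac1{250},\frac12\}$ for which every exact run is admissible and satisfies $\norm{x_n-\bar x}\geq\gamma_n$ infinitely often.
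\end{theorem}

\begin{proof}
With $\mathbf1:=(1,1)$, define
\[
T(\tfrac12+r,w):=(\tfrac12+\tfrac r2,w),\qquad
f(y,x):=\Bigl(\min\bigl\{\tfrac12+\vartheta(\norm y-1),\langle\mathbf1,y\rangle\bigr\}-\langle\mathbf1,x\rangle\Bigr)^+.
\]
The map $T$ is the average of the identity and a projection, so it is firmly nonexpansive. The maximum in Algorithm \ref{alg} is $(v-r)^+$, attained for instance at $(\rho_n+1,0)$. If it is positive, then $\xi_n=-\mathbf1$ and
\[
w'=w+\mu,\qquad r'=\tfrac12(r+\mu),\qquad\text{where }\mu:=\lambda_n(v-r).
\]
Suppose that $r>0$, $w\geq\frac1{200}$ and $\theta\leq\frac1{100}$. Since $\norm{x_n}\leq\rho_n$, we have $r+r^2\leq v(\theta+w)$. Hence $\frac1{100}\leq\theta+w\leq\frac1{50}$ and $v\geq50r$.

In a \emph{short} step, $\lambda_n=\frac1{250}$, we have $\frac v{500}\leq\mu\leq\frac v{250}$. By convexity of $r\mapsto r+r^2$,
\[
r'+r'^2\leq\tfrac12v(\theta+w)+\mu\leq\tfrac9{10}v(\theta+w)\leq\theta^2-w'^2.
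\]
Thus $\theta'=\theta$ and $v'\leq\frac{499}{500}v$.

In a \emph{long} step, $\lambda_n=\frac12$, we have $\frac v4\leq r'\leq\frac v2$ and $w<w'<\theta$. As $w'^2+r'>w^2+\frac v{50}\geq\theta^2$, the radius increases and $\theta'^2=w'^2+r'+r'^2$. It follows that
\[
\theta'-\theta\leq v'\leq200r'\leq100v,
\]
and that $v'\geq50r'\geq12v$ provided $\theta'\leq\frac1{100}$.

Start from $r=10^{-6}$ and $w=\frac1{200}$, so that $\theta\leq0.0052$. Let $\eta_j:=10^{-5}2^{-j}$. For $j=0,1,\dots$ take at least one short step, and continue with short steps until $v<\eta_j$ and all remaining terms of $(\gamma_n)$ are at most $\eta_j/500$. Then take long steps until $v\geq\eta_j$. The values of $v$ which these long steps produce grow by factors of at least $12$ while they are below $\eta_j$, and the last one is at most $100\eta_j$. So $\theta$ increases by at most $102\eta_j$ in block $j$. By induction over the steps, $\theta$ stays below $0.0052+102\sum_j\eta_j<\frac1{100}$, and the estimates above always apply.

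Consequently $(\frac12,\frac1{100})\in\Omega$, and the run is admissible with $M=\sqrt2$. If block $j$ ends at time $n$, the next step increases $w$ by at least $\eta_j/500\geq\gamma_n$. Since $w$ never decreases, $\norm{x_n-\bar x}\geq\gamma_n$.
\end{proof}

\section{A polynomial problem with a noncomputable limit}\label{sec:main}

In Theorem \ref{thm:plane}, the step sizes decide when the amplification starts and stops. We now fix the step size and let further coordinates of $x_n$ make these decisions. We first encode a counter machine as a piecewise linear recursion. We then simulate this recursion, together with an amplifier, by a greedy scheme for finitely many convex inequalities. Finally we realize the scheme as an instance of Algorithm \ref{alg}.

\subsection{Counter machines}

\begin{lemma}\label{lem:net}
Let $(e_j)$ be a computable sequence in $\N$. There are $k\geq2$, $C\geq1$, a vector $m_0\in\Q^k$ and a matrix $W\in\Q^{k\times k}$ with pairwise orthogonal columns such that the sequence $m_{t+1}:=Wm_t^+$ satisfies:
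\begin{enumerate}[(i)]
\item every nonzero coordinate of every $m_t$ has absolute value in $[1/C,C]$;
\item $m_{t,1}=1$ and $m_{t,2}=1+\eta_t$, where $(\eta_t)$ arises from $(2^{-e_j})$ by inserting zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
A counter machine has finitely many states and finitely many counters $c_i\in\N$. In each state it either increments a counter, or tests a counter for zero, decrements it if it is positive, and branches on the result. Such machines compute all computable functions \cite{Min}. So there is one which starts with all counters zero, visits a state $q_*$ infinitely often, and has $c_1=e_0,e_1,\dots$ at the successive visits.

Represent a configuration by the constant $1$, the indicators $I_q\in\{0,1\}$ of the current state, and the numbers $u_i:=1+2^{-c_i}$. One machine step is performed in four stages, each a rational linear map followed by the positive part. The first three stages keep all previous coordinates.
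\begin{enumerate}[(1)]
\item Append $\zeta_i:=(4u_i-7)^+$, which is the indicator of $c_i=0$.
\item For each state $q$ that tests $c_i$, append $(I_q+\zeta_i-1)^+$ and $(I_q-\zeta_i)^+$. The indicators of the next state are now sums of coordinates. So are the indicators $\mathrm{inc}_i$ and $\mathrm{dec}_i$ of incrementing and decrementing $c_i$.
\item Append $(u_i+3B-3)^+=Bu_i$ for $B\in\{\mathrm{inc}_i,\mathrm{dec}_i,I_{q_*}\}$.
\item Output the next configuration. The new value of $u_i$ is $u_i+\mathrm{dec}_i\,(u_i-1)-\frac12\mathrm{inc}_i\,(u_i-1)$, which is linear in the available coordinates.
\end{enumerate}
Before positive parts are taken, all values are zero or have absolute value in $[1,3]$.

Give each stage its own group of coordinates, with its own copy of the constant, and let $W$ map each group cyclically to the next. Start with the initial configuration in the fourth group and zeros in the others. Then exactly one group is nonzero at any time. Put two further coordinates in front, both initially $1$. The first is copied at each step. The second receives the sum of the first and of $I_{q_*}u_1-I_{q_*}$, read from the third group. This gives (i) and (ii).

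It remains to make the columns orthogonal. For each pair of columns $i<j$ with inner product $\gamma\neq0$, choose a rational $\kappa>0$ with $\kappa\geq1+3|\gamma|/\kappa$. Append a row whose only nonzero entries are $\kappa$ in column $i$ and $-\gamma/\kappa$ in column $j$, and append a zero column. This cancels the inner product of this pair and changes that of no other pair. The new coordinate, initially $0$, does not affect the others. Its later values $\kappa m_{t,i}^+-\gamma m_{t,j}^+/\kappa$ are bounded. They are at least $1$ if $m_{t,i}>0$, and otherwise they are zero or have absolute value at least $|\gamma|/\kappa$. So (i) persists with a larger $C$.
\end{proof}

\subsection{A greedy scheme}
In $\R^d$, $d\geq2$, put
\[
c_\theta:=(\tfrac12,\theta,0,\dots,0),\qquad L:=\{c_\theta\mid\theta\in\R\}.
\]
The following scheme is a version of the relaxation method of \cite{Agm,MS} in which the inequalities tighten as the radius grows.

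\begin{definition}\label{def:sys}
A \emph{system} is a finite family of rational polynomials $\ell_i(\theta,x)=p_i(\theta)+q_i(x)$ on $\R\times\R^d$ such that $p_i$ is nondecreasing on $(-\infty,1]$, $q_i$ is convex, and $\ell_i(\theta,c_\theta)=0$ for all $\theta$. A sequence $(x_n)$ is \emph{greedy} if
\[
x_{n+1}=x_n-\mu_n\nabla q_{i_n}(x_n),\qquad\text{where}\quad
\theta_n:=\vartheta\Bigl(\max_{m\leq n}\norm{x_m}\Bigr),\quad\mu_n:=\max_i\ell_i(\theta_n,x_n),
\]
and $i_n$ is any index attaining this maximum.
\end{definition}

\begin{lemma}\label{lem:sim}
Let $(e_j)$ be a computable sequence in $\N$ with $\sum_j2^{-e_j}\leq2^{-30}$. There are $d$, a system and $x_0\in\Q^d$ such that every greedy sequence starting at $x_0$ satisfies:
\begin{enumerate}[(i)]
\item $\theta_n\in[\frac1{200},\frac1{100}]$, $\mu_n>\dist(x_n,L)^2$ and $\norm{\nabla q_{i_n}(x_n)}\leq\frac43$ for all $n$;
\item the second coordinate $w_n$ of $x_n$ is nondecreasing, and there are $n_0<n_1<\cdots$ with
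\[
\min\bigl\{\mu_{n_j},\ \dist(x_{n_j},L),\ w_{n_j+1}-w_{n_j}\bigr\}\geq2^{-e_j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k,C,W,(m_t),(\eta_t)$ from Lemma \ref{lem:net}, and let $W_1,\dots,W_k$ be the columns of $W$. All $O$-constants below depend only on $k,C,W$. We fix a rational $\delta>0$ that is sufficiently small in terms of these. In particular,
\[
h_t:=\max\{\eta_t,\delta^{3t+3}\}\qquad\text{satisfies}\qquad\sum_th_t\leq10^{-9}.
\]
Let $d:=4+2k$ and write $x=(\frac12+r,w,\alpha,\beta,z)$ with $z=(z^0,z^1)\in\R^k\times\R^k$. Put $v:=\theta-w$ and
\[
D:=\norm x^2-\tfrac14-\theta^2=r+w^2-\theta^2+\dist(x,L)^2,\qquad\dist(x,L)^2=r^2+\alpha^2+\beta^2+\norm z^2.
\]
Along a greedy sequence with $\norm{x_0}\geq\frac12$ we have $D\leq0$, with equality whenever $\norm{x_n}$ is at least as large as all earlier norms.

Let $o_1:=\delta r+\delta^2\alpha$, $o_2:=\delta^2\beta$ and $o_j:=0$ for $j>2$. The system consists of the following functions, where $\iota\in\{0,1\}$ and $1\leq j\leq k$:
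\begin{align*}
&\text{reading:}&&\phi^\iota_j:=z^\iota_j-\delta^3\langle W_j,z^{1-\iota}\rangle-o_j,\\
&\text{erasing:}&&-z^\iota_j,\quad-r,\quad-\alpha,\quad\beta,\\
&\text{growing:}&&\grow:=\tfrac54(\theta-w)-\tfrac18r,\\
&\text{stopping:}&&\halt:=\grow+\tfrac14\bigl(D+(1+r)\alpha-\beta\bigr).
\end{align*}
All of them vanish at $(\theta,c_\theta)$, and only $\halt$ is not affine. Its $\theta$-part $\frac54\theta-\frac14\theta^2$ increases on $(-\infty,1]$, and its $x$-part is convex because $r^2+r\alpha+\alpha^2$ is. So Definition \ref{def:sys} is satisfied. A step with an erasing function sets the corresponding variable to zero and changes nothing else in $x$. For all functions other than $\halt$, the gradient in $x$ has norm at most $\frac43$.

We divide the sequence into rounds. With $\iota:=t\bmod2$, round $t$ starts in a state where
\begin{equation}\label{eq:start}
\begin{gathered}
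r=\alpha=\beta=D=0,\qquad z^\iota=s\,m_t,\qquad z^{1-\iota}=0,\qquad0<s\leq\delta^{3t+2},\\
\tfrac1{200}\leq w\leq\tfrac1{200}+11000\sum_{t'<t}h_{t'}.
\end{gathered}
\end{equation}
For $t=0$ this holds with $x_0:=(\frac12,\frac1{200},0,0,\delta^2m_0,0)$. Assume \eqref{eq:start}, let $w_*$ be the value of $w$ at the start of the round, and write $\eta:=\eta_t$, $h:=h_t$. Note that $\delta s\leq h$ and $w_*+11000h\leq0.0051$. The round has four phases.

\emph{Phase 1: reading.} Call $j$ \emph{pending} if $z^\iota_j\neq0$. We claim that each step treats one pending index, until none is left. If $P$ is the set of indices treated so far, the state is as follows:
\begin{itemize}
\item $w=w_*$, and $z^\iota$ is $s\,m_t$ with the coordinates in $P$ set to zero;
\item $z^{1-\iota}=\delta^3s\sum_{j\in P}m^+_{t,j}W_j$;
\item $(r,\alpha)=(\delta s,\delta^2s)$ if $1\in P$, and $r=\alpha=0$ otherwise;
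\item $\beta=\delta^2s(1+\eta)$ if $2\in P$, and $\beta=0$ otherwise.
\end{itemize}
In all these states $\dist(x,L)^2=O(s^2)$. As $D=0$ at the start and $s\leq\delta^2$, we get
\begin{equation}\label{eq:read}
r\leq\theta^2-w^2\leq\delta s+O(s^2)\leq2\delta s.
\end{equation}
In particular $0\leq v\leq200\delta s$ and $\theta\leq\frac1{100}$. If $j$ is pending, then $o_j=0$ and, by orthogonality, $\langle W_j,z^{1-\iota}\rangle=0$. So $\phi^\iota_j$ and $-z^\iota_j$ have the values $\pm s\,m_{t,j}$, one of which is at least $s/C$. Every function not of this kind is at most $O(\delta s)$. Hence the maximum exceeds $\dist(x,L)^2$, and the step uses a pending index $j$. It uses $\phi_j^\iota$ if $m_{t,j}>0$ and $-z^\iota_j$ if $m_{t,j}<0$. In both cases the new state is the one described for $P\cup\{j\}$. This proves the claim.

At the end of the phase, $r=\delta s$ and
\begin{equation}\label{eq:frozen}
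\alpha=\delta^2s,\qquad\beta=\delta^2s(1+\eta),\qquad z^\iota=0,\qquad z^{1-\iota}=\delta^3s\,m_{t+1}.
\end{equation}

\emph{Phase 2: growing.} We show that, until $\halt$ is used, \eqref{eq:frozen} persists and
\begin{equation}\label{eq:inv}
\delta s\leq r\leq33h,\qquad w=w_*+10(r-\delta s),\qquad r\leq\theta^2-w^2\leq2r.
\end{equation}
Initially this follows from \eqref{eq:read}. From \eqref{eq:inv} we obtain $\frac1{200}\leq w\leq\theta\leq\frac1{100}$. Hence $50r\leq v\leq200r$ and
\begin{equation}\label{eq:size}
60r\leq\tfrac65v\leq\grow\leq\tfrac54v\leq250r.
\end{equation}
All reading and erasing functions are at most $O(\delta^2s)$, and $\dist(x,L)^2\leq2r^2$. These values are smaller than $\grow$. So the choice is between $\grow$ and $\halt$, and it is decided by
\begin{equation}\label{eq:tie}
\halt-\grow=\tfrac14\bigl(D+\delta^2s\,(r-\eta)\bigr).
\end{equation}
A step with $\grow$ changes only the coordinates $r$ and $w$. By \eqref{eq:size} it gives
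\[
r'=r+\tfrac18\grow\in[8r,33r],\qquad w'=w+\tfrac54\grow=w+10(r'-r)>\theta.
\]
The norm therefore reaches a new maximum, so $D'=0$ and $\theta'^2-w'^2=r'+r'^2+O(\delta^4s^2)\in[r',2r']$.

Thus $D=0$ in every state of the phase except possibly the first, where $r=\delta s$. By \eqref{eq:tie}, a step with $\grow$ is possible only if $r=\delta s$ or $r\leq\eta$. In both cases $r\leq h$, so $r'\leq33h$ and \eqref{eq:inv} is preserved. Since $r$ grows geometrically, $\halt$ is used after finitely many steps. At that moment $\halt\geq\grow$, so \eqref{eq:tie} and $D\leq0$ give
\begin{equation}\label{eq:height}
r\geq\eta.
\end{equation}

\emph{Phase 3: stopping.} Let $\mu$ be the value of $\halt$ when it is used. By \eqref{eq:tie}, $\mu\leq\grow+\frac18r=\frac54v$. Together with \eqref{eq:size} this yields $60r\leq\frac65v\leq\mu\leq250r<10^{-5}$. Also $0<\alpha,\beta\leq r<10^{-7}$ and $\norm z=O(\delta^2\mu)$. The gradient of $\halt$ in $x$ is
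\[
\Bigl(\tfrac18+\tfrac r2+\tfrac\alpha4,\ -\tfrac54+\tfrac w2,\ \tfrac14(1+r+2\alpha),\ \tfrac14(2\beta-1),\ \tfrac12z\Bigr).
\]
Its squared norm is less than $1.72<\frac{16}9$. After the step, $z'=(1-\frac\mu2)z$ and
\begin{equation}\label{eq:stop}
\tfrac\mu{10}\leq-r'\leq\tfrac\mu7,\qquad\tfrac\mu5\leq-\alpha'\leq\tfrac\mu3,\qquad\tfrac\mu5\leq\beta'\leq\tfrac\mu3,\qquad1.24\mu\leq w'-w\leq\tfrac54\mu.
\end{equation}
Consequently $\dist(x',L)^2\leq\mu^2$ and
\[
w'-\theta\geq1.24\mu-\tfrac56\mu\geq\tfrac25\mu,\qquad w'\leq w_*+\bigl(10+\tfrac54\cdot250\bigr)33h\leq w_*+11000h.
\]
In particular $w'^2-\theta^2\leq\frac54\mu\cdot\frac1{50}$. So $\norm{x'}^2-\frac14-\theta^2\leq-\frac\mu{10}+\frac\mu{40}+\mu^2<0$, and $\theta$ does not change.

\emph{Phase 4: erasing.} Consider the state $x'$ and the states obtained from it by erasing $\alpha$, $\beta$ or both. Erasing these variables lowers the norm, so $\theta$ is still unchanged. In all these states $(1+r)\alpha-\beta\leq0$, and hence
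\[
\halt\leq\grow\leq-\tfrac\mu2+\tfrac\mu{56}<0.
\]
The reading functions and the coordinates of $z$ are $O(\delta\mu)$. By \eqref{eq:stop}, the next two steps therefore erase $\alpha$ and $\beta$, in some order, and the third erases $r$. In each of these steps the maximum is at least $\frac\mu{10}>\mu^2\geq\dist(x,L)^2$. Since $w'>\theta$, the norm reaches a new maximum when $r$ is erased, and then $D=0$. We have arrived at \eqref{eq:start} for round $t+1$, with $(1-\frac\mu2)\delta^3s$ in place of $s$.

Assertion (i) has been checked in every phase, and $w$ never decreases. Let $n_j$ be the time of the stopping step in the round that belongs to the term $2^{-e_j}$ of $(\eta_t)$. By \eqref{eq:height} and \eqref{eq:stop}, at that time $\dist(x,L)\geq r\geq\eta$ and $w'-w\geq\mu\geq r\geq\eta$. This proves (ii).
\end{proof}

\begin{remark}
Identity \eqref{eq:tie} is the central point. While the radius grows, the iterate lies exactly on the sphere of radius $\rho_n$, so $D=0$. The choice between growing and stopping then depends only on the sign of $r-\eta$, however small the scale $s$ of the simulation has become.
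\end{remark}

\subsection{Realization by a polynomial map}
For $N\geq d$ we identify $\R^d$ with $\R^d\times\{0\}\subseteq\R^N$. Let $P_L$ be the projection onto the line $L$.

\begin{lemma}\label{lem:real}
For every system on $\R^d$ there are $N\geq d$ and a polynomial map $F:\R^N\to\R^N$ over $\Q$ such that $f(y,x):=\langle F(y),x-y\rangle$ has the following properties. Let $x\in\R^d$, $\theta=\vartheta(\rho)\in[\frac1{200},\frac1{100}]$ and $\mu:=\max_i\ell_i(\theta,x)$.
\begin{enumerate}[(i)]
\item If $\norm y\leq\rho+1$, then $f(y,x)\leq\max\{\mu,\dist(x,L)^2\}$.
\item If $\norm x\leq\rho$ and $\mu>\dist(x,L)^2$, then $\max_{\norm y\leq\rho+1}f(y,x)=\mu$. Moreover, every maximizer $y$ satisfies $F(y)=\nabla q_i(x)$ for some $i$ with $\ell_i(\theta,x)=\mu$.
\item $F=\mathrm{Id}-P_L$ on $\R^d$, and $F(y)=y-P_Ly+O(\dist(y,L)^3)$ on bounded subsets of $\R^N$.
\end{enumerate}
\end{lemma}

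\begin{proof}
Let the system be $\ell_1,\dots,\ell_J$ and write
\[
y=(y',y'',\sigma,\tau)\in\R^d\times\R^d\times\R^J\times\R^4=:\R^N.
\]
The variables $\tau$ will be used to read off $\theta$, and $\sigma$ to select an index. Note that $\frac12<\rho<0.51$. In the proofs of (i) and (ii) we assume $\norm y\leq\rho+1$.

Put $S(\gamma,P):=\frac12\gamma P(3-\gamma^2P)$ and let $\gamma\geq0$. If $P\leq0$, then $S(\gamma,P)\leq0$. If $P\geq0$, then
\[
\sqrt P-S(\gamma,P)=\tfrac12\sqrt P\,(\gamma\sqrt P-1)^2(\gamma\sqrt P+2)\geq0.
\]
With $\gamma_i:=1000\tau_i^2$, define the polynomial
\[
\Theta(y):=S\Bigl(\gamma_3,\ 2\gamma_2\bigl(S(\gamma_1,\norm y^2)-1\bigr)-\gamma_2^2-\tfrac14\Bigr).
\]
Since $S(\gamma_1,\norm y^2)-1\leq\rho$ and $2\gamma_2\rho-\gamma_2^2\leq\rho^2$, we have $\Theta(y)\leq\theta$. Equality holds if
\begin{equation}\label{eq:attain}
\norm y=\rho+1\qquad\text{and}\qquad(\gamma_1,\gamma_2,\gamma_3)=\Bigl(\frac1{\rho+1},\,\rho,\,\frac1\theta\Bigr).
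\end{equation}

Next put
\[
\chi_i:=\tfrac1{16}\sigma_i^4(3-\norm\sigma^2)^4\quad(1\leq i\leq J),\qquad\chi_0:=1-\sum_{i=1}^J\chi_i.
\]
With $\nu:=\norm\sigma^2<4$ we have $4-\nu(3-\nu)^2=(4-\nu)(1-\nu)^2\geq0$ and $\sum_i\sigma_i^4\leq\nu^2$. Hence $\chi_0\geq0$, with equality exactly when $\sigma$ or $-\sigma$ is a standard basis vector.

Finally, define
\[
A_i(y,x):=p_i(\Theta(y))+q_i(y'')+\langle\nabla q_i(y''),x-y''\rangle,\qquad H_i:=A_i(y,y'),
\]
and
\[
F(y):=\chi_0\,(y-P_Ly)+\Bigl(\sum_{i=1}^J\chi_i\nabla q_i(y''),\ 0,\ \Bigl(\frac{\chi_i}{\sigma_i}(H_i^2-H_i)\Bigr)_{i=1}^J,\ 0\Bigr).
\]
Here $\chi_i/\sigma_i$ is a polynomial divisible by $\sigma_i^3$. So $F$ is a polynomial map over $\Q$, and (iii) follows from $\norm\sigma\leq\dist(y,L)$. As $A_i(y,x)=H_i+\langle\nabla q_i(y''),x-y'\rangle$, we obtain for $x\in\R^d$
\begin{equation}\label{eq:comb}
f(y,x)=\chi_0\langle y-P_Ly,x-y\rangle+\sum_{i=1}^J\chi_i\bigl(A_i(y,x)-H_i^2\bigr).
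\end{equation}
Writing $Qy:=y-P_Ly$, we have $\langle Qy,x-y\rangle=\langle Qy,Qx-Qy\rangle\leq\frac14\dist(x,L)^2$. Monotonicity of $p_i$ and convexity of $q_i$ give $A_i(y,x)\leq\ell_i(\theta,x)$. Since \eqref{eq:comb} is a convex combination, (i) follows.

For (ii), choose $i$ with $\ell_i(\theta,x)=\mu$. The affine function $y'\mapsto\mu+\langle\nabla q_i(x),y'-x\rangle$ is positive at $x$, and at $c_\theta$ it is at most $\ell_i(\theta,c_\theta)=0$. Let $y'$ be a zero of it on the segment between these points, so that $\norm{y'}\leq\rho$. Let $y'':=x$, let $\sigma$ be the $i$-th basis vector, and choose $\tau_1,\tau_2,\tau_3$ according to \eqref{eq:attain}. The squared norms of these components add up to at most $2\rho^2+1+0.202<(\rho+1)^2$. We can thus choose $\tau_4$ so that $\norm y=\rho+1$. Then $\Theta(y)=\theta$, $H_i=0$ and $f(y,x)=\mu$.

Conversely, suppose that $f(y,x)=\mu$. Then \eqref{eq:comb} forces $\chi_0=0$, so $\pm\sigma$ is the $i$-th basis vector for some $i$, and
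\[
\mu=A_i(y,x)-H_i^2\leq A_i(y,x)\leq\ell_i(\theta,x)\leq\mu.
\]
Hence $H_i=0$ and $\ell_i(\theta,x)=\mu$, and the tangent plane of $q_i$ at $y''$ also touches $q_i$ at $x$. By convexity this implies $\nabla q_i(y'')=\nabla q_i(x)$. Therefore $F(y)=\nabla q_i(x)$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Noncomputability for polynomial data]\label{thm:main}
There are $N$, a polynomial map $F:\R^N\to\R^N$ with rational coefficients and $x_0\in\Q^N$ such that every exact run of Algorithm \ref{alg} from $x_0$ with
\[
f(y,x)=\langle F(y),x-y\rangle,\qquad T=\mathrm{Id},\qquad\lambda_n=1
\]
has the following properties.
\begin{enumerate}[(a)]
\item The run is admissible with $M=\frac43$, and $\Omega$ contains a rational point. In particular, $(x_n)$ converges to a zero $\bar x$ of $F$.
\item Every rate of convergence for $x_n\to\bar x$, for $f(y_n,x_n)\to0$ or for $F(x_n)\to0$ computes the halting problem. So does every modulus of regularity of the run.
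\item If $(x_n)$ is a computable sequence, then the second coordinate of $\bar x$ is a halting probability. This is the case, for instance, if $y_n$ is always the lexicographically least maximizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\pi_j)$ be a computable enumeration, without repetitions, of the domain of a universal prefix-free machine $U$. Apply Lemma \ref{lem:sim} to $e_j:=|\pi_j|+30$, and apply Lemma \ref{lem:real} to the resulting system.

(a) The function $f$ is an equilibrium function, $\xi_n=F(y_n)$, and the solutions of Problem \ref{prob} are the zeros of $F$. Suppose that $x_0,\dots,x_n$ is an initial segment of a greedy sequence. By Lemma \ref{lem:sim}(i), we may apply Lemma \ref{lem:real}(ii) to $x_n$ and $\rho_n$. It shows that $f(y_n,x_n)=\mu_n$ and that the next step is greedy as well. So the whole run is a greedy sequence in $\R^d$, and $\norm{\xi_n}\leq\frac43$. Note that $\lambda_n=1<\frac98=2/M^2$. For $u:=c_{1/100}$ we have $\ell_i(\theta_n,u)\leq\ell_i(\frac1{100},u)=0$ for all $i$ and $n$. Hence $u\in\Omega$ by Lemma \ref{lem:real}(i), and Theorem \ref{thm:iy} gives convergence.

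(b) Let $\bar w:=\lim_nw_n$. By Lemma \ref{lem:sim}(ii) and Lemma \ref{lem:real}(iii), each of the numbers
\[
\norm{x_n-\bar x}\geq\bar w-w_n,\qquad f(y_n,x_n)=\mu_n,\qquad\norm{F(x_n)}=\dist(x_n,L)
\]
is at least $2^{-e_j}$ when $n=n_j$. Let $\Phi$ be a rate for one of the three convergences. If $\pi=\pi_j$, then $j\leq n_j<\Phi(2^{|\pi|+30})$. With the help of $\Phi$, we can therefore decide whether $\pi\in\operatorname{dom}U$ by inspecting finitely many terms of the enumeration. A modulus of regularity computes a rate for $x_n\to\bar x$ by the final theorem of \cite{PK}.

(c) Put $a_n:=\sum_{j<n}2^{-|\pi_j|}$. Since $(w_n)$ is nondecreasing and $n_j\geq j$,
\[
\bar w-w_n\geq\sum_{j\geq n}(w_{n_j+1}-w_{n_j})\geq2^{-30}(\omega_U-a_n).
\]
If $(x_n)$ is computable, we can compute rationals $b_n\in(w_n-2^{-n},w_n-2^{-n-1})$. They increase to $\bar w\in(0,1)$ and satisfy $\omega_U-a_n\leq2^{30}(\bar w-b_n)$. By Theorem \ref{thm:chkw}, $\bar w$ is a halting probability.

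Finally, the set of maximizers in each step is compact and nonempty, so it has a lexicographically least element. This element is first-order definable over the real field from $x_0,\dots,x_n$. By Tarski's decision procedure, all iterates of the corresponding run have real algebraic coordinates, which can be computed uniformly in $n$.
\end{proof}

\begin{remark}
The equation $F(x)=0$ is well conditioned near $\bar x$. By Lemma \ref{lem:real}(iii), its solution set there coincides with the rational line $L$, and the linear error bound $\dist(x,L)\leq2\norm{F(x)}$ holds in a neighborhood of $\bar x$. So regularity of the problem does not yield a computable modulus of regularity of the run. The rate of metastability of \cite{PK} does apply to this run. Even for polynomial data, it cannot be improved to a computable rate of convergence.
\end{remark}

\begin{remark}
An exact maximizer is a permitted choice for any tolerance. Prescribing positive tolerances therefore cannot restore a computable rate valid for all runs. We do not claim that every inexact run behaves as in Theorem \ref{thm:main}. The dimension $N$ depends on the size of a counter machine, and we have not determined the least possible $N$.
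\end{remark}

\section{Assumptions that restore a rate}\label{sec:pos}

Let $\bar\rho:=\lim_n\rho_n$, which is finite for admissible runs. Since $\bar\rho-\rho_n\leq\sup_{m\geq n}\norm{x_m-x_n}$, a polynomial rate for the iterates implies one for the radii. For semialgebraic data, the converse is the first case of the next theorem. Recall that $f$ is \emph{pseudomonotone} if $f(x,y)\geq0$ implies $f(y,x)\leq0$.

\begin{theorem}[Polynomial rates]\label{thm:pos}
Let $f$ and $T$ be semialgebraic, and consider an admissible run whose tolerances decay polynomially. Then $\norm{x_n-\bar x}$ decays polynomially in each of the following cases:
\begin{enumerate}[(a)]
\item $\bar\rho-\rho_n$ decays polynomially;
\item $f$ is pseudomonotone;
\item $\bar x$ is an isolated solution of Problem \ref{prob};
\item $N=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \cite[Theorem 10.7]{Roc}, $f$ is jointly continuous. On the compact set $K:=\{(\rho,x)\mid\norm x\leq\rho\leq\bar\rho\}$ define
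\[
R(\rho,x):=\norm{x-Tx}+\max_{\norm y\leq\rho+1}f(y,x).
\]
Both summands are nonnegative, and $R$ is continuous, semialgebraic and nondecreasing in $\rho$. The compact semialgebraic set $Z:=\{x\mid\norm x\leq\bar\rho,\ R(\bar\rho,x)=0\}$ is contained in $\Omega$.

We first recall Minty's argument. Suppose that $R(\rho,x)=0$, let $y\in\R^N$, and put $y_t:=x+t(y-x)$. For small $t>0$,
\[
0=f(y_t,y_t)\leq(1-t)f(y_t,x)+tf(y_t,y)\leq tf(y_t,y).
\]
Dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:minty}
R(\rho,x)=0\quad\Rightarrow\quad x\in\Fix(T)\text{ and }f(x,y)\geq0\text{ for all }y\in\R^N.
\end{equation}

The numbers $\Delta_n$ of Theorem \ref{thm:iy} are summable. For large $n$ there is thus an $m=m(n)\in[n/2,n]$ with $\Delta_{m-1}+\Delta_m=O(1/n)$. By that theorem,
\[
R(\rho_m,x_m)\leq\norm{x_m-Tx_m}+f(y_m,x_m)+\varepsilon_m
\]
decays polynomially in $n$. So every cluster point of $(x_{m(n)})$ lies in $Z$, and hence $\bar x\in Z$. Fej\'er monotonicity gives $\norm{x_n-\bar x}\leq2\dist(x_m,Z)$. It remains to show that $\dist(x_m,Z)$ decays polynomially.

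(a) Apply Lemma \ref{lem:loj} on $K$ with $\varphi_1=R+\bar\rho-\rho$ and $\varphi_2=\dist(x,Z)$.

(b) By \eqref{eq:minty} and pseudomonotonicity, $R(\rho,x)=0$ implies $x\in Z$. Apply Lemma \ref{lem:loj} with $\varphi_1=R$ and $\varphi_2=\dist(x,Z)$.

(c) Restrict $x$ to a closed ball around $\bar x$ which contains no other solution. By \eqref{eq:minty}, Lemma \ref{lem:loj} applies there with $\varphi_1=R$ and $\varphi_2=\norm{x-\bar x}$.

(d) By (a), we may assume that $(\rho_n)$ is not eventually constant. Then $\rho_n<\bar\rho$ for all $n$, and $|x_n|=\rho_n$ infinitely often. So $|\bar x|=\bar\rho>0$, and by symmetry we may take $\bar x=\bar\rho$. The semialgebraic function $t\mapsto R(t,t)$ vanishes either everywhere or nowhere on some interval $[t_0,\bar x)$ with $0<t_0<\bar x$, and this interval contains $x_n$ for all large $n$.

In the first case, $R(\rho_n,x_n)=0$ for some $n$ with $x_n=\rho_n$. Then $f(y_n,x_n)=0$ and $x_{n+1}=Tx_n=x_n$, so the run is stationary from then on, contrary to our assumption. In the second case, Lemma \ref{lem:loj} on $[t_0,\bar x]$ gives
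\[
\bar x-x_m\leq c\,R(x_m,x_m)^p\leq c\,R(\rho_m,x_m)^p
\]
for large $m$, as required.
\end{proof}

By (d), the dimension in Theorem \ref{thm:plane} is the least possible. By (b) and (c), the failure of pseudomonotonicity and the presence of nonisolated solutions in Theorem \ref{thm:main} cannot be avoided.

\begin{remark}
A small change of the algorithm removes the phenomenon. Replace the radii in Algorithm \ref{alg} by
\[
\rho_n:=\Bigl\lceil\max_{m\leq n}\norm{x_m}\Bigr\rceil.
\]
Fej\'er monotonicity and the two estimates in Theorem \ref{thm:iy} use no property of $y_n$ other than $f(y_n,u)\leq0\leq f(y_n,x_n)$, so they remain valid. The radii of an admissible run are then bounded, and hence eventually constant. As in the proof above, the run has a cluster point in $Z\subseteq\Omega$. It converges to this point by Fej\'er monotonicity, the point is a solution by \eqref{eq:minty}, and case (a) applies. With rounded radii, every admissible run with semialgebraic data and polynomially decaying tolerances therefore converges to a solution at a polynomial rate.
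\end{remark}

\begin{thebibliography}{99}

\bibitem{Agm} S. Agmon, The relaxation method for linear inequalities, \emph{Canad. J. Math.} 6 (1954), 382--392.

\bibitem{AFP} G. P. Andrade, R. Frongillo and G. Piliouras, No-regret learning in games is Turing complete, in \emph{Proceedings of the 24th ACM Conference on Economics and Computation}, 2023.

\bibitem{BBKPT} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, \emph{Theoret. Comput. Sci.} 255 (2001), 687--696.

\bibitem{BPP} H. Boche, V. Pohl and H. V. Poor, Iterative optimization of multidimensional functions on Turing machines under performance guarantees, arXiv:2501.13038.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BLT} J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J. Optim.} 27 (2017), 1--33. Preprint version: arXiv:1510.06823.

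\bibitem{CHKW} C. S. Calude, P. H. Hertling, B. Khoussainov and Y. Wang, Recursively enumerable reals and Chaitin $\Omega$ numbers, \emph{Theoret. Comput. Sci.} 255 (2001), 125--149.

\bibitem{Cha} G. J. Chaitin, A theory of program size formally identical to information theory, \emph{J. ACM} 22 (1975), 329--340.

\bibitem{DH} R. G. Downey and D. R. Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{IY} H. Iiduka and I. Yamada, A subgradient-type method for the equilibrium problem over the fixed point set and its applications, \emph{Optimization} 58 (2009), 251--261.

\bibitem{KLN} U. Kohlenbach, L. Leu\c{s}tean and A. Nicolae, Quantitative results on Fej\'er monotone sequences, \emph{Commun. Contemp. Math.} 20 (2018), 1750015.

\bibitem{KLAN} U. Kohlenbach, G. L\'opez-Acedo and A. Nicolae, Moduli of regularity and rates of convergence for Fej\'er monotone sequences, \emph{Israel J. Math.} 232 (2019), 261--297. Numbering as in arXiv:1711.02130.

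\bibitem{LL} T. Liu and B. F. Louren\c{c}o, Concrete convergence rates for common fixed point problems under Karamata regularity, arXiv:2407.13234.

\bibitem{Min} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{MS} T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, \emph{Canad. J. Math.} 6 (1954), 393--404.

\bibitem{Neu} E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, \emph{Log. Methods Comput. Sci.} 11 (2015), no.~4; arXiv:1506.05127.

\bibitem{PK} N. Pischke and U. Kohlenbach, Quantitative analysis of a subgradient-type method for equilibrium problems, arXiv:2008.06900.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{SS} H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, \emph{J. Comput. System Sci.} 50 (1995), 132--150.

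\bibitem{Spe} E. Specker, Nicht konstruktiv beweisbare S\"atze der Analysis, \emph{J. Symbolic Logic} 14 (1949), 145--158.

\end{thebibliography}

\end{document}
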